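# A Short Convergence Proof for Distributed Gradient Descent With an Arbitrary Number of Byzantine Attackers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cao and Lai showed that a server holding a small clean dataset can drive distributed gradient descent to a neighborhood of the population minimizer, however many workers are Byzantine. The difficult step is a uniform bound on the error of the server's gradient, which they obtain from a net of directions, a sequence of nested balls and a further net in every ball. In this paper, we prove their theorem, with the same constants, without any of these constructions. The main idea is that a large error at one point persists on a ball, while the expected measure of the set where the error is large is small. A single choice of measure handles all distances from the minimizer at once. The only probabilistic tools are Markov's inequality and Fubini's theorem.**

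***Index Terms*—Averaging argument, Byzantine attacker, distributed gradient descent, uniform convergence.**

## I. Introduction

When a learning task is spread over many machines, the server that collects their gradients cannot be sure that all of them are honest. A single false message can move an average anywhere, and defenses that compare the workers with one another need an honest majority.

Cao and Lai [1] remove this need by giving the server a small clean sample and discarding every message that is far from the gradient computed on it. Their main result [1, Theorem 1] gives linear convergence to a neighborhood of the population minimizer $\theta^*$ for any number of attackers. Since the attackers can steer the iterates, the analysis bounds the error of the server's gradient at all parameters simultaneously. This bound must also shrink as the parameter approaches $\theta^*$. Almost all the work lies in establishing it.

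Several papers deal with bounds of this kind. Chen *et al.* [2, Proposition 1] prove the one used in [1], and the argument in [1] follows theirs. It covers the unit sphere by a net, exhausts the parameter set by nested balls, covers each ball at its own resolution, and takes union bounds over all three families. The innermost ball is treated separately. Using just one net at a fixed resolution would be easier, but it would turn a term $\log r$ in the result into $d\log r$, where $d$ is the dimension and $r\sqrt d$ is the radius of the parameter set. Cao *et al.* [3] obtain a guarantee of the same form for FLTrust under similar assumptions. Mei *et al.* [4] prove uniform convergence of gradients by covering, with a bound that does not shrink near $\theta^*$. Xu and Zeevi [5] prove a localized bound by peeling and chaining, assuming sub-exponential gradient increments between all pairs of parameters. More recently, Gaucher *et al.* [6] and Shestakov *et al.* [7] analyze robust methods deterministically, but take a uniform bound on gradient discrepancies as a hypothesis. The argument of [1], [2] is the simplest complete proof of the theorem that we know of.

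In this paper, we replace the nets, the nested balls and their union bounds by one averaging inequality. We test the gradient error at a point whose direction and distance from $\theta^*$ are both uniformly distributed. If the error is too large somewhere, the test point has a definite chance of detecting this. On the other hand, any fixed test point rarely sees a large error. Comparing the two probabilities proves the uniform bound. No covering number estimate or outside concentration theorem is used.

The device of integrating over a neighborhood on which a random function keeps half of its size is classical. Salem and Zygmund [8] use it for random trigonometric polynomials; see also Kahane [9, Ch. 6]. Averaging over directions in place of a net of the sphere appears, in other forms, in [10], [11]. Our contribution is to use this device with a radial weight that yields the localized bound in a single step. The splitting of the error at $\theta^*$ and the final deterministic recursion are those of [1], [2].

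Sections II and III recall the model and the algorithm. Section IV presents the convergence analysis. Section V gives three examples about the scope of the theorem, none of which is needed for its proof, and Section VI concludes. The appendices contain the proofs.

## II. Model

Let $X$ be a random data point and let $f(X,\theta)$ be a loss that is differentiable in $\theta\in\Theta\subset\mathbb R^d$. The population risk is $F(\theta)=\mathbb E[f(X,\theta)]$, and $\theta^*$ minimizes it over $\Theta$. As in [1], sample gradients are understood to be unbiased, that is, $\nabla F(\theta)=\mathbb E[\nabla f(X,\theta)]$. All norms are Euclidean.

*Assumption 1:* There are constants $0<L\le M$ such that $\nabla F$ is $M$-Lipschitz on $\Theta$ and, for all $\theta,\theta'\in\Theta$,

$$F(\theta')\ge F(\theta)+\langle\nabla F(\theta),\theta'-\theta\rangle+\tfrac L2\|\theta'-\theta\|^2 .$$

The system consists of a server and $m$ workers, and worker $j$ holds a dataset $\mathcal S_j$. The server keeps a clean set $\mathcal S_0$ of $n$ independent copies $X_1,\dots,X_n$ of $X$, which stays fixed during the run. Its gradient and the error of that gradient are

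$$g(\theta)=\frac1n\sum_{i=1}^n\nabla f(X_i,\theta),\qquad Z(\theta)=g(\theta)-\nabla F(\theta).$$

In each round, an honest worker reports the average gradient of its own data. A Byzantine worker reports any vector, possibly chosen with knowledge of all the data. The set of Byzantine workers is arbitrary and may vary between rounds.

## III. Algorithm

The algorithm of [1] has a step size $\eta>0$, a tolerance $\xi\ge0$ and a starting point $\theta_0\in\Theta$. In round $t$, the server broadcasts $\theta_{t-1}$ and accepts a reply $q$ if

$$\|q-g(\theta_{t-1})\|\le\xi\|g(\theta_{t-1})\|.$$

It averages $g(\theta_{t-1})$ and the accepted replies, with weights proportional to the dataset sizes. With $G_t$ denoting this average, it sets $\theta_t=\theta_{t-1}-\eta G_t$. If an upper bound $p$ on the number of attackers is known, a variant keeps at most $m-p$ accepted replies, namely those closest to $g(\theta_{t-1})$.

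Since balls are convex, both versions satisfy

$$\|G_t-g(\theta_{t-1})\|\le\xi\|g(\theta_{t-1})\|. \tag{1}$$

The proof uses no other property of the algorithm. As in [1], the loss is given only on $\Theta$, so $\theta_t$ is defined when $\theta_0,\dots,\theta_{t-1}\in\Theta$, and statements about $\theta_t$ refer to such $t$.

## IV. Convergence Analysis

By (1) and the triangle inequality,

$$\|G_t-\nabla F(\theta_{t-1})\|\le(1+\xi)\|Z(\theta_{t-1})\|+\xi\|\nabla F(\theta_{t-1})\|. \tag{2}$$

The task is therefore to bound the function $Z$, over which the attackers have no influence.

### A. Assumptions and Constants

Fix $\delta\in(0,1)$. Call a random vector $Y$ *$(\sigma,\alpha)$-sub-exponential*, where $\sigma,\alpha>0$, if

$$\mathbb E\, e^{\lambda\langle Y,v\rangle}\le e^{\sigma^2\lambda^2/2}\quad\text{for all unit vectors }v\text{ and all }|\lambda|\le1/\alpha .$$

Rescaling $\lambda$ shows that the same inequality then holds whenever $\|v\|\le1$.

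*Assumption 2:* The vector $\nabla f(X,\theta^*)$ is $(\sigma_1,\alpha_1)$-sub-exponential.

*Assumption 3:* Let $h(X,\theta)=\nabla f(X,\theta)-\nabla f(X,\theta^*)$. For each $\theta\in\Theta\setminus\{\theta^*\}$, the vector $(h(X,\theta)-\mathbb E[h(X,\theta)])/\|\theta-\theta^*\|$ is $(\sigma_2,\alpha_2)$-sub-exponential.

*Assumption 4:* With probability at least $1-\delta/3$, the function $g$ is $M'$-Lipschitz on $\Theta$.

Suppose that $\Theta$ lies in the ball of radius $R=r\sqrt d$ about $\theta^*$, where $r>0$, and put $K=\max\{M,M'\}$. The constants of [1] are

$$\Delta_1=\sigma_1\sqrt{\frac{2(d\log6+\log(3/\delta))}{n}},\qquad \Delta_2=\sigma_2\sqrt{\frac{2\tau}{n}},$$

where $\tau$, written there as $\tau_1+\tau_2$, is given by

$$e^{\tau}=\frac3\delta\left(\frac{18K}{\sigma_2}\sqrt{\frac nd}\right)^{d}\frac{2r\sigma_2^2\sqrt n}{\alpha_2\sigma_1}. \tag{3}$$

We work in the same range of sample sizes as the proof in [1]:

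$$\Delta_1\le\sigma_1^2/\alpha_1,\qquad \sigma_2\sqrt{d/n}\le\Delta_2\le\sigma_2^2/\alpha_2 . \tag{4}$$

*Remark 1:* The conditions (4) are not repeated in the statement of [1, Theorem 1], but all three are invoked in [1, Appendix D]. The upper bounds appear there verbatim, and the lower bound is the inequality that justifies its equation (43). Also, Assumption 4 is printed in [1] for a single data point but is applied there to the average $g$, and we have stated the form that is applied. The single-point form at level $\delta/n$ implies it. Section V shows that the theorem fails if the lower bound in (4) is dropped, or if only the single-point form at level $\delta$ is assumed.

### B. Uniform Bound and Convergence

Our tool is the following inequality. Let $\mu$ be a finite measure on $\mathbb R^d$, and let $A$ be a jointly measurable random set with $\Pr\{y\in A\}\le\beta$ for every $y$. Fubini's theorem gives $\mathbb E[\mu(A)]\le\beta\mu(\mathbb R^d)$. Hence, by Markov's inequality,

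$$\Pr\{\mu(A)\ge a\}\le\beta\,\mu(\mathbb R^d)/a\qquad(a>0). \tag{5}$$

Applying (5) to directions controls the error at one parameter.

*Lemma 1:* Let $\bar Y$ be the average of $n$ independent $(\sigma,\alpha)$-sub-exponential vectors in $\mathbb R^d$. If $0<\Delta\le\sigma^2/\alpha$, then

$$\Pr\{\|\bar Y\|>2\Delta\}\le4^de^{-n\Delta^2/(2\sigma^2)} .$$

*Proof:* The proof is in Appendix A. ■

Applying (5) to parameters controls the error everywhere.

*Proposition 1:* Under Assumptions 1–4 and (4), with probability at least $1-\delta$,

$$\|Z(\theta)\|\le8\Delta_2\|\theta-\theta^*\|+4\Delta_1\quad\text{for all }\theta\in\Theta. \tag{6}$$

*Proof:* The idea is that a large value of $\|Z(\theta)-Z(\theta^*)\|$ keeps half of its size on a ball around $\theta$. The farther $\theta$ is from $\theta^*$, the larger this ball must be. Under the density $\|y-\theta^*\|^{1-d}$, its mass has a lower bound that does not depend on $\theta$, so one application of (5) suffices. Appendix B gives the full argument. ■

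The theorem of Cao and Lai now follows from (2) and (6).

*Theorem 1:* Suppose that Assumptions 1–4 and (4) hold and that $\Theta\subset\{\theta:\|\theta-\theta^*\|\le r\sqrt d\}$. Let $0<\eta<L/M^2$, and suppose that

$$\rho_1=1-\Big(\sqrt{1+\eta^2M^2-\eta L}+8\eta\Delta_2+\eta\xi(8\Delta_2+M)\Big)$$

is positive. Then, with probability at least $1-\delta$, simultaneously for all $t$ and for every number and behavior of the attackers,

$$\|\theta_t-\theta^*\|\le(1-\rho_1)^t\|\theta_0-\theta^*\|+\frac{4\eta(1+\xi)\Delta_1}{\rho_1}. \tag{7}$$

*Proof:* The proof is in Appendix C. ■

The rate, the limiting radius and the probability are exactly those of [1, Theorem 1]. Positivity of $\rho_1$ is implicit there, since otherwise (7) is undefined or already false at $t=0$. Because only (1) is used, the theorem covers both versions of the algorithm.

## V. Examples

In all three examples, $d=r=1$, $\Theta=[-1,1]$, and $F(\theta)=\theta^2/2$ up to a constant. Thus $L=M=1$ and $\theta^*=0$. We take $\eta=1/2$ and $\theta_0=1$. By (1), an iterate that reaches a zero of $g$ never moves again.

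### A. The Lower Bound on $\Delta_2$

Let $n=1$, $\delta=1/4$, $\xi=1/10$ and $f(X,\theta)=X\theta^2/2$, with $X$ uniform on $\{0,2\}$. Assumptions 1–4 hold with $M'=2$, $\sigma_2=1$ and any $\sigma_1,\alpha_1,\alpha_2$. Given $\sigma_1$, choose $\alpha_2$ so that $\tau=0$, and choose $\alpha_1$ small. Then $\Delta_2=0$, $\rho_1>0$, and both upper bounds in (4) hold.

With probability $1/2$ we have $g\equiv0$, and then $\theta_t=1$ for all $t$. For small $\sigma_1$ this contradicts (7). Some lower bound on $\Delta_2$ is therefore necessary.

### B. The Form of Assumption 4

Let $X=(S,U)$ have independent entries. Here $U$ is uniform on $[0.49,0.51]$, and $S$ equals $\pm1$ with probability $\delta/6$ each and $0$ otherwise. Let $\psi$ be continuous, with range $[-n,n]$ and support in $[-w,w]$, where $w<0.01$. Define $f$ by $f(X,0)=0$ and

$$\nabla f(X,\theta)=\theta+S\psi(\theta-U).$$

A single sample gradient is then $1$-Lipschitz with probability at least $1-\delta/3$.

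The variable in Assumption 3 is symmetric, bounded by $3n$, and nonzero with probability at most $100w$. For $|\lambda|\le1$, its moment generating function is thus at most $1+100w\lambda^2\cosh(3n)$. If $w$ is small enough in terms of $n$, Assumptions 2 and 3 hold with all constants equal to $1$. With $M'=1$, $\xi=1/10$ and $n$ large, (4) holds, $\rho_1>0$, and the limiting radius in (7) is $O(n^{-1/2})$.

For large $n$ and small $w$, with probability arbitrarily close to $1$, some $S_i$ is nonzero and the $n$ translates of $\psi$ have disjoint supports. Then $g(1)=1$ and $g$ has a zero in $[0.48,0.52]$. One attacker of weight $1/2$ can place $\theta_1$ anywhere in $[0.475,0.525]$, and in particular at this zero. Hence (7) fails.

### C. Known $p$

For known $p$, [1, Theorem 2] states a smaller limiting radius. When $m=1$ and $p=0$, that radius tends to zero as $|\mathcal S_1|\to\infty$, with $n$ and the confidence parameters fixed. We do not reprove this refinement, because it does not hold as stated.

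Take $f(X,\theta)=(\theta-X)^2/2$ with $X$ uniform on $[-1,1]$, so that Assumptions 1–4 hold with all constants equal to $1$. Let $\xi\le1$, as in [1, Appendix G]. Here $g(\theta)=\theta-\bar X$, where $\bar X$ is the mean of the server's sample. The acceptance test gives $G_t=(1+c_t)g(\theta_{t-1})$ with $|c_t|\le|\mathcal S_1|/(n+|\mathcal S_1|)<1$. Therefore

$$\theta_t-\bar X=\tfrac12(1-c_t)(\theta_{t-1}-\bar X),$$

and $\theta_t\to\bar X$. The limiting error $|\bar X|$ is almost surely positive and does not depend on $|\mathcal S_1|$, which contradicts the refinement. The bound (7) remains valid for this version of the algorithm.

## VI. Conclusion

We have proved the convergence theorem of Cao and Lai for an arbitrary number of Byzantine attackers, with its original constants, by applying one averaging inequality twice. Proposition 1 does not involve the algorithm, so its proof can also replace the covering argument in other analyses that rest on the same bound, such as [2].

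## Appendix A: Proof of Lemma 1

Let $A=\{v:\|v\|\le1,\ \langle\bar Y,v\rangle>\Delta\}$. For each $v$, Markov's inequality with $\lambda=\Delta/\sigma^2\le1/\alpha$ gives

$$\Pr\{v\in A\}\le e^{-n\lambda\Delta+n\sigma^2\lambda^2/2}=e^{-n\Delta^2/(2\sigma^2)} .$$

If $\|\bar Y\|>2\Delta$, then $A$ contains the ball of radius $1/4$ centered at $3\bar Y/(4\|\bar Y\|)$, because $\langle\bar Y,v\rangle\ge\|\bar Y\|/2$ on that ball. Now apply (5), with $\mu$ the uniform distribution on the unit ball and $a=4^{-d}$. ■

## Appendix B: Proof of Proposition 1

Translate so that $\theta^*=0$, and put $W(\theta)=Z(\theta)-Z(0)$. By Jensen's inequality and Assumption 2, $\lambda\langle\nabla F(0),v\rangle\le\sigma_1^2\lambda^2/2$ for all unit $v$ and all small $\lambda$, so $\nabla F(0)=0$. Lemma 1, with Assumptions 2 and 3 respectively, now gives

$$\Pr\{\|Z(0)\|>2\Delta_1\}\le\delta/3, \tag{8}$$

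$$\Pr\{\|W(\theta)\|>2\Delta_2\|\theta\|\}\le4^de^{-\tau}\quad\text{for each }\theta\in\Theta, \tag{9}$$

where (9) is trivial at $\theta=0$.

Let $\mathcal E$ be the event that $g$ is $M'$-Lipschitz and some $\theta\in\Theta$ satisfies

$$\|W(\theta)\|>8\Delta_2\|\theta\|+2\Delta_1 . \tag{10}$$

By (8) and Assumption 4, it suffices to show that $\Pr\{\mathcal E\}\le\delta/3$.

*The test points.* Let $\mu$ have density $\|y\|^{1-d}/\omega_d$ on $\{\|y\|\le2R\}$, where $\omega_d$ is the volume of the unit ball. In polar coordinates, $\mu(\mathbb R^d)=2dR$. To move test points into $\Theta$, put $\gamma=\Delta_1/(6K)$, fix a dense sequence in $\Theta$, and let $\pi(y)$ be its first term within distance $\operatorname{dist}(y,\Theta)+\gamma$ of $y$. Define

$$A=\{y:\|W(\pi(y))\|>2\Delta_2\|\pi(y)\|\}.$$

By (9), $\Pr\{y\in A\}\le4^de^{-\tau}$ for every $y$. The set $A$ is jointly measurable because $\pi$ is Borel and takes countably many values. The event $\mathcal E$ is measurable because, when $g$ is Lipschitz, (10) can be tested on the dense sequence.

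*On $\mathcal E$, the set $A$ contains a ball.* On this event $W$ is $2K$-Lipschitz. Take $\theta$ satisfying (10), and put $s=\|W(\theta)\|/(12K)$. From (10) and $\|W(\theta)\|\le2K\|\theta\|$,

$$s\ge\gamma,\qquad \frac{2\Delta_2}{3K}\|\theta\|\le s\le\frac{\|\theta\|}{6}. \tag{11}$$

Let $\|y-\theta\|\le s$. Then $\|\pi(y)-\theta\|\le2s+\gamma\le3s$, so $\|\pi(y)\|\le2\|\theta\|$ and

$$\|W(\pi(y))\|\ge\|W(\theta)\|-6Ks=\tfrac12\|W(\theta)\|>4\Delta_2\|\theta\|\ge2\Delta_2\|\pi(y)\| .$$

Thus $y\in A$. Moreover, (11) gives $\|y\|\le\frac43\|\theta\|\le\min\{2R,\,2Ks/\Delta_2\}$. Integrating the density over this ball, we find that on $\mathcal E$,

$$\mu(A)\ge s^d\Big(\frac{2Ks}{\Delta_2}\Big)^{1-d}\ge\gamma\Big(\frac{\Delta_2}{2K}\Big)^{d-1}=\frac{\Delta_1}{3\Delta_2}\Big(\frac{\Delta_2}{2K}\Big)^{d}.$$

*Averaging.* By (5),

$$\Pr\{\mathcal E\}\le2d\cdot\frac{3R\Delta_2}{\Delta_1}\Big(\frac{8K}{\Delta_2}\Big)^de^{-\tau}.$$

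Inserting into (3) the two bounds on $\Delta_2$ from (4), together with $\Delta_1\ge\frac32\sigma_1\sqrt{d/n}$, gives

$$e^\tau\ge\frac3\delta\Big(\frac{18K}{\Delta_2}\Big)^d\,\frac{3R\Delta_2}{\Delta_1}.$$

Hence $\Pr\{\mathcal E\}\le2d\,(4/9)^d\,\delta/3\le\delta/3$, since $2d\le2^d$. ■

## Appendix C: Proof of Theorem 1

Again let $\theta^*=0$, and recall that $\nabla F(0)=0$. Assumption 1 gives $\|\nabla F(\theta)\|\le M\|\theta\|$ and

$$\langle\nabla F(\theta),\theta\rangle\ge F(\theta)-F(0)+\tfrac L2\|\theta\|^2\ge\tfrac L2\|\theta\|^2 .$$

Expanding the square, we get $\|\theta-\eta\nabla F(\theta)\|^2\le(1+\eta^2M^2-\eta L)\|\theta\|^2$.

The event (6) depends only on $\mathcal S_0$ and has probability at least $1-\delta$. On this event, (2) yields, in every round and under every attack,

$$
\begin{aligned}
\|\theta_t\|&\le\Big(\sqrt{1+\eta^2M^2-\eta L}+\eta\xi M\Big)\|\theta_{t-1}\|+\eta(1+\xi)\|Z(\theta_{t-1})\|\\
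&\le(1-\rho_1)\|\theta_{t-1}\|+4\eta(1+\xi)\Delta_1 .
\end{aligned}
$$

Since $0\le1-\rho_1<1$, iterating and summing the geometric series gives (7). ■

## References

[1] X. Cao and L. Lai, "Distributed gradient descent algorithm robust to an arbitrary number of Byzantine attackers," *IEEE Trans. Signal Process.*, vol. 67, 2019, doi: 10.1109/TSP.2019.2946020.

[2] Y. Chen, L. Su, and J. Xu, "Distributed statistical machine learning in adversarial settings: Byzantine gradient descent," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 1, no. 2, Art. 44, 2017, *arXiv:1705.05491*.

[3] X. Cao, M. Fang, J. Liu, and N. Z. Gong, "FLTrust: Byzantine-robust federated learning via trust bootstrapping," in *Proc. Netw. Distrib. Syst. Secur. Symp.*, 2021, *arXiv:2012.13995*.

[4] S. Mei, Y. Bai, and A. Montanari, "The landscape of empirical risk for non-convex losses," 2016, *arXiv:1607.06534*.

[5] Y. Xu and A. Zeevi, "Towards optimal problem dependent generalization error bounds in statistical learning theory," 2020, *arXiv:2011.06186*.

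[6] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity," 2026, *arXiv:2602.03329*.

[7] A. Shestakov, V. Aletov, and A. Beznosikov, "On Johnson-Lindenstrauss transforms for Byzantine-robust optimization," 2026, *arXiv:2610.27989*.

[8] R. Salem and A. Zygmund, "Some properties of trigonometric series whose terms have random signs," *Acta Math.*, vol. 91, pp. 245–301, 1954.

[9] J.-P. Kahane, *Some Random Series of Functions*, 2nd ed. Cambridge, U.K.: Cambridge Univ. Press, 1985.

[10] N. Zhivotovskiy, "Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle," *Electron. J. Probab.*, vol. 29, pp. 1–28, 2024.

[11] Z. Liu, S. Power, and Y. Chen, "A new proof of sub-Gaussian norm concentration inequality," 2025, *arXiv:2503.14347*.
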